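\documentclass{article}
\usepackage[a4paper,total={6in,10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Risk and Memory Rates for Structural Regularization\\ in Continual Learning with Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wu and Braverman determined the risk of quadratically regularized continual learning up to constants, for two tasks with one-hot inputs and a diagonal regularizer. They conjectured that the resulting memory-statistics trade-off extends to Gaussian inputs. We settle the Gaussian case for $T$ tasks, with covariances and regularizers that need not commute. An explicit matrix recursion gives the second moment of the error, in every direction, within a factor $\exp(O(\sum_t1/\nu_t))$, where $\nu_t$ is an effective sample size of task $t$. The bound is free of the dimension and covers singular regularizers, and its exponent is attained. The recursion has two terms that are absent from the known formulas for commuting tasks, and neither can be dropped. We then find the minimax trade-off for regularizers that store $k\ge1$ vectors. With $N$ samples in total and spectral decay $i^{-\alpha}$, limited memory adds $k^{-\alpha}$ to the joint learning rate in general, but only $\sqrt{k^{1-\alpha}/N}$ when the tasks commute.
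\end{abstract}

\section{Introduction}

A continual learning (CL) agent meets its tasks one at a time and cannot return to old data. Structural regularization protects what it has learned by penalizing movement away from the previous model, in a metric given by a stored positive semidefinite (PSD) matrix \cite{ewc,sketched}. A matrix of higher rank can offer more protection, and it costs more memory.

Li, Wu and Braverman \cite{lwb} quantified this exchange in linear regression, where the method is called generalized $\ell_2$-regularized continual learning (GRCL). Their main theorem gives upper and lower risk bounds that agree up to constants. It concerns two tasks, one-hot inputs and a diagonal regularizer, so that each coordinate is a separate scalar problem. Gaussian inputs couple the coordinates. For such inputs they treat only the unregularized algorithm with commuting covariances, and their two bounds do not match. They leave closing this gap as an open problem, and they conjecture that the trade-off for GRCL persists.

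\paragraph{Contributions.}
We resolve both questions, without commutativity and for many tasks.
\begin{itemize}
\item We compute the GRCL risk in Gaussian design for arbitrary PSD regularizers (Theorem~\ref{thm:main}). Each task only needs an effective sample size above an absolute constant. When these sizes are proportional to the sample size $n$, the upper and lower bounds agree up to $1+o(1)$ for any $T=o(n)$ tasks.
\item We show that the usual ridge regression formula cannot simply be iterated over non-commuting steps. Two corrections are needed. Omitting them can cost factors $\exp(\Omega(T))$ and $\exp(\Omega(T/\sqrt n))$ respectively (Proposition~\ref{prop:sharp}).
\item We determine the minimax risk of GRCL at every memory size under power-law spectra (Theorem~\ref{thm:tradeoff}). Commuting and general tasks obey different laws. For the former, a scalar penalty is already consistent. For the latter, no bounded memory size is.
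\end{itemize}
The proofs are in Appendices~\ref{app:main} and~\ref{app:tradeoff}.

\section{Related Works}

\paragraph{CL theory.}
Regularized continual regression with fixed design is analyzed in \cite{lwb23,zhao24}. With random design, the closest work besides \cite{lwb} is by Zhao, Su and Yang \cite{zsy}. They find the limiting risk when dimension and sample size grow proportionally, for a fixed number of tasks, scalar penalties, and commuting, well-conditioned covariances. Karpel et al.\ \cite{karpel} optimize a scalar penalty in the proportional limit, and Karpel and Soudry \cite{ks} treat diagonal penalties with isotropic inputs. The results of \cite{zsy,ks} allow non-Gaussian entries. Ours needs Gaussian inputs, but it is non-asymptotic, allows any spectra and eigenvectors, and lets $T$ grow with $n$.

\paragraph{Ridge regression.}
The quantities $\kappa$ and $\nu$ below come from the theory of deterministic equivalents \cite{hastie}. Dimension-free multiplicative versions for one task appear in \cite{cm,ms}, and a two-stage version for weak-to-strong training appears in \cite{w2s}. Interpolation under covariate shift is studied in \cite{mallinar}. We need a multiplicative bound in the PSD order, because a later task may suppress the dominant part of the error and expose any other part. Our proof uses Gaussian integration by parts, the classical source of $1/n$ corrections for real random matrices \cite{pastur}. It also uses a sign symmetry that appears in \cite{lwb}, and a link to the randomized SVD in the spirit of \cite{dr}.

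\paragraph{Memory.}
Sketched regularizers for CL are proposed in \cite{sketched,heckel}. Our memory upper bounds use Frequent Directions \cite{liberty,glpw}, which has been combined with a ridge term before \cite{luo,dickens}, and the log-determinant argument of \cite{hazan}. Like \cite{lwb}, we count the vectors stored in the regularizer. Lower bounds in bits, for other CL problems, are given in \cite{cpp,xu}.

\section{Problem Setup}

\paragraph{Linear regression under covariate shift.}
There are $T$ tasks in $\mathbb R^d$, where $d$ is finite but unrestricted. Task $t$ supplies $n$ samples, stacked as $(X_t,y_t)$.

\begin{assumption}[Well-specified Gaussian design]\label{as:g}
The rows of $X_t$ are drawn from $\mathcal N(0,H_t)$, and $y_t=X_tw^*+\varepsilon_t$ with $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$. All rows and noise vectors are independent.
\end{assumption}

\paragraph{Generalized $\ell_2$-regularized continual learning.}
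Given PSD matrices $\Sigma_t$, GRCL starts at $w^{(0)}=0$ and sets
\[
w^{(t)}\in\argmin_w\ \tfrac1n\|y_t-X_tw\|^2+\|w-w^{(t-1)}\|_{\Sigma_t}^2 ,
\]
choosing the minimizer nearest to $w^{(t-1)}$. The algorithm of \cite{lwb} is the case $T=2$, $\Sigma_1=0$. Ordinary continual learning (OCL) is the case in which every $\Sigma_t$ is zero.

\paragraph{Evaluation metric.}
Write $e_t=w^{(t)}-w^*$ and $H_{\le t}=H_1+\dots+H_t$. The joint excess risk is $\Delta(w^{(T)})=\|e_T\|^2_{H_{\le T}}$. Its expectation is the sum of a bias (its value at $\sigma=0$) and a variance (its value at $w^*=0$) when the regularizers are deterministic.

\begin{definition}[Effective quantities]\label{def:eff}
Let $H,\Sigma$ be PSD, with at least one of them positive definite. Let $\Pi$ be the orthogonal projection onto $\ker\Sigma$, and let $d_0$ be its rank.
\begin{itemize}
\item If $d_0<n$, let $Q=(H+\kappa\Sigma)^{-1}$, where $\kappa\ge1$ solves $n/\kappa+\tr(QH)=n$.
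\item If $d_0\ge n$, let $Q=(\Pi H\Pi+\rho\Pi)^{+}$, where $\rho\ge0$ solves $\tr(QH)=n$.
\end{itemize}
Each equation has a unique solution by monotonicity. Set
\[
S=QH,\qquad A=I-S,\qquad V=QHQ,\qquad \nu=n-\tr(S^2).
\]
When $\nu>0$, also set
\[
\theta=\frac{\tr(S^2-S^3)}{\nu},\qquad \widetilde A=\Big(I+\frac{S^2-\theta S}{\nu}\Big)A .
\]
A subscript $t$ refers to the pair $(H_t,\Sigma_t)$.
\end{definition}

The eigenvalues of $S$ lie in $[0,1]$ and $\tr S\le n$, so $\theta\in[0,1]$. We call $\nu$ the \emph{effective sample size}. It is at least $n-\tr(H(H+\Sigma)^{-1})$, and hence at least $n-d$. It can also be of order $n$ when $\Sigma=0$ and $d\gg n$ (Section~\ref{sec:ocl}).

\paragraph{Notation.}
We write $\la M,M'\ra=\tr(M^\top M')$ and use $\preceq$ for the PSD order. The symbols $\lesssim$ and $\eqsim$ hide absolute constants, and between matrices they refer to the PSD order. In Theorem~\ref{thm:tradeoff} and its proof the constants may depend on $\alpha$.

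\section{Main Results}

\subsection{Risk Bounds for Continual Learning}

One task acts on the second moment of the error through the affine map
\begin{equation}\label{eq:phi}
\Phi(M)=\widetilde AM\widetilde A^\top+\frac1\nu\,SAMA^\top S^\top+\frac{\sigma^2+\la H,AMA^\top\ra}{\nu}\,V .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds under Assumption~\ref{as:g}. Let each $(H_t,\Sigma_t)$ be a deterministic pair as in Definition~\ref{def:eff}, with $\nu_t\ge C$. Put $M_0=w^*w^{*\top}$, $M_t=\Phi_t(M_{t-1})$ and $\zeta=C\sum_{t\le T}1/\nu_t$. Then
\[
\exp(-\zeta)\,M_T\ \preceq\ \E\,e_Te_T^\top\ \preceq\ \exp(\zeta)\,M_T .
\]
In particular, $\E\Delta(w^{(T)})$ is within a factor $\exp(\zeta)$ of $\la H_{\le T},M_T\ra$, and the same holds for the bias and the variance separately.

If $\Sigma_t$ is instead chosen from the data of earlier tasks, then on the event $\nu_t\ge C$,
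\begin{equation}\label{eq:onestep}
\exp(-C/\nu_t)\,\Phi_t(e_{t-1}e_{t-1}^\top)\preceq\E[e_te_t^\top\mid\text{\rm earlier tasks}]\preceq\exp(C/\nu_t)\,\Phi_t(e_{t-1}e_{t-1}^\top).
\end{equation}
\end{theorem}

The constant does not depend on the dimension, the condition numbers or the signal-to-noise ratio. Some lower bound on $\nu$ is needed: least squares with $d=n-1$ has $\nu=1$ and infinite variance.

\paragraph{Two tasks.}
If we give up constant factors, we obtain the Gaussian counterpart of the main theorem of \cite{lwb}, with no commutativity assumption.

\begin{corollary}\label{cor:two}
Under the conditions of Theorem~\ref{thm:main} with $T=2$, for every PSD matrix $G$,
\[
\E\|e_2\|_G^2\eqsim\|A_2A_1w^*\|_G^2+\frac{\sigma_1^2}{\nu_1}\la G,A_2V_1A_2^\top\ra+\frac{\sigma_2^2}{\nu_2}\la G,V_2\ra,
\]
where
\[
\sigma_1^2=\sigma^2+\|A_1w^*\|_{H_1}^2,\qquad
\sigma_2^2=\sigma^2+\|A_2A_1w^*\|_{H_2}^2+\frac{\sigma_1^2}{\nu_1}\la H_2,A_2V_1A_2^\top\ra .
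\]
\end{corollary}

The joint excess risk is the case $G=H_1+H_2$. As with one-hot inputs, the three terms are the remaining signal, the surviving noise of the first task, and the noise of the second task. Here the noise levels are inflated: the error that a task leaves unfitted acts as extra label noise in every direction.

\paragraph{Commuting tasks.}
For diagonal matrices the recursion simplifies with no loss of accuracy.

\begin{corollary}\label{cor:diag}
Under the conditions of Theorem~\ref{thm:main}, suppose that all $H_t$ and $\Sigma_t$ are diagonal. Let $v_{0,i}=(w_i^*)^2$ and
\[
v_{t,i}=(A_t)_{ii}^2v_{t-1,i}+\frac{(V_t)_{ii}}{\nu_t}\Big(\sigma^2+\sum_j(H_t)_{jj}(A_t)_{jj}^2v_{t-1,j}\Big).
\]
Then $(M_T)_{ii}$ and $\E e_{T,i}^2$ are within a factor $\exp(O(\zeta))$ of $v_{T,i}$ for every $i$.
\end{corollary}

This is a finite-sample form of the limits in \cite{zsy,ks}. It ignores both the middle term of \eqref{eq:phi} and the difference between $\widetilde A$ and $A$. Without commutativity, both matter.

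\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item For every $T$ there is an instance with $\nu_t=n/2$ in which $\la H_{\le T},M_T\ra=(1+\frac1{4n})^T\,\E\Delta(w^{(T)})$. So the order of $\zeta$ cannot be improved.
\item For every odd $T\ge3$ there is an instance with $d=2$ and $\nu_t\ge n-2$ with the following properties. If the middle term of \eqref{eq:phi} is deleted, the predicted risk is wrong by a factor of at least $\exp(cT)$. If $\widetilde A$ is replaced by $A$, it is wrong by a factor of at least $\exp(cT/\sqrt n)$. With both changes, the factor is at least $\exp(cT)$.
\end{enumerate}
\end{proposition}

\subsection{Memory-Statistics Trade-off of GRCL}

A \emph{memory-$k$ rule} chooses $\Sigma_t=\gamma_tI+L_t$, where $\gamma_t\ge0$ and $L_t$ is PSD of rank at most $k$. The choice may depend in any measurable way on the data and the covariances of tasks $1,\dots,t-1$. This includes OCL, scalar penalties, sketched regularizers, and the population and empirical top-$k$ regularizers of \cite{lwb}.

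Fix $\alpha>1$. Let $\mathcal P$ be the set of instances, in any dimension, with $\sigma=1$, $\|w^*\|\le1$, and PSD covariances such that the $i$-th largest eigenvalue of $H_{\le T}/T$ is at most $i^{-\alpha}$. Let $\mathcal P_{\rm com}$ be the subset in which the $H_t$ commute. For either class, define
\[
\mathcal R_k(\cdot)=\inf_{\text{memory-$k$ rules}}\ \sup_{\text{instances}}\ \frac1T\,\E\Delta(w^{(T)}).
\]

\begin{theorem}\label{thm:tradeoff}
Let $n\ge n_0(\alpha)$, $2\le T\le n$ and $N=nT$. For every $k\ge0$,
\[
\mathcal R_k(\mathcal P)\eqsim N^{-\frac\alpha{\alpha+1}}+(k+1)^{-\alpha},\qquad
\mathcal R_k(\mathcal P_{\rm com})\eqsim N^{-\frac\alpha{\alpha+1}}+\sqrt{\frac{(k+1)^{1-\alpha}}N}.
\]
In both classes, no estimator with access to all the data has a better rate than $N^{-\alpha/(\alpha+1)}$.
\end{theorem}

Thus $k+1\gtrsim N^{1/(\alpha+1)}$ is necessary and sufficient to match joint learning. Below this size the two classes separate. With $k$ fixed, commuting tasks are learned at rate $N^{-1/2}$, while for general tasks the worst-case risk does not tend to zero. The reason is that a new task can mix an unlearned direction with an unprotected one, so that fitting the first damages the second.

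Both upper bounds are attained by Frequent Directions with a suitable scalar term. As in the corresponding results of \cite{lwb}, this rule uses the population covariances of past tasks. The lower bounds cover data-dependent rules as well.

\section{OCL in Gaussian Design}\label{sec:ocl}

For $\Sigma=0$ and $d>n$, Definition~\ref{def:eff} gives
\[
\tr\big(H(H+\rho I)^{-1}\big)=n,\qquad A=\rho(H+\rho I)^{-1},\qquad V=H(H+\rho I)^{-2}.
\]
The Gaussian bounds of \cite{lwb} assume that each spectrum splits into a small head and a tail of large effective rank. Suppose the head has at most $n/4$ eigenvalues, and the sum of the tail is at least $2n$ times its largest element $\lambda$. Then $n\ge2n\lambda/(\lambda+\rho)$, so the tail eigenvalues of $S$ are at most $1/2$. Hence $\tr(S^2)\le n/4+n/2$ and $\nu\ge n/4$. In this regime Theorem~\ref{thm:main} determines the two-task OCL risk up to a factor $1+O(1/n)$, which closes the gap left in \cite{lwb}.

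It also shows that the Gaussian upper bound on the bias stated there needs a further term. Take $H_1=\diag(\delta,1,\dots,1)$, $H_2=I$ and $w^*=(1,0,\dots,0)$, with $d/n$ a large constant. That bound is $O(\delta)$. By Corollary~\ref{cor:two} with $G=H_1$ and $\sigma=0$, the bias remains of order $n/d$ as $\delta\to0$.

\section{Conclusions and Future Works}

We have computed the risk of GRCL for Gaussian tasks with arbitrary covariance geometry, and used it to find the minimax memory-statistics trade-off. Commutativity turns out to affect both the risk formula and the rates. Our proof relies on Gaussian inputs, and it does not contain the one-hot theorem as a special case. A treatment of both designs at once remains open, as does the trade-off for $T\gg n$.

\begin{thebibliography}{99}\small
\bibitem{lwb} H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
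\bibitem{ewc} J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. \emph{PNAS}, 2017.
\bibitem{sketched} H. Li et al. Lifelong learning with sketched structural regularization. arXiv:2104.08604, 2021.
\bibitem{lwb23} H. Li, J. Wu, V. Braverman. Fixed design analysis of regularization-based continual learning. \emph{CoLLAs}, 2023.
\bibitem{zhao24} X. Zhao, H. Wang, W. Huang, W. Lin. A statistical theory of regularization-based continual learning. \emph{ICML}, 2024.
\bibitem{zsy} Y. Zhao, W. Su, Y. Yang. High-dimensional asymptotics of generalization performance in continual ridge regression. arXiv:2508.15494, 2025.
\bibitem{karpel} G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.
\bibitem{ks} G. Karpel, D. Soudry. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.
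\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 2022.
\bibitem{cm} C. Cheng, A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 2024.
\bibitem{ms} T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.
\bibitem{w2s} D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
\bibitem{mallinar} N. Mallinar, A. Zane, S. Frei, B. Yu. Minimum-norm interpolation under covariate shift. arXiv:2404.00522, 2024.
\bibitem{pastur} L. Pastur, M. Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. AMS, 2011.
\bibitem{dr} M. Derezi\'nski, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.
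\bibitem{heckel} R. Heckel. Provable continual learning via sketched Jacobian approximations. \emph{AISTATS}, 2022.
\bibitem{liberty} E. Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem{glpw} M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 2016.
\bibitem{luo} L. Luo et al. Robust frequent directions with application in online learning. \emph{JMLR}, 2019.
\bibitem{dickens} C. Dickens. Ridge regression with frequent directions: statistical and optimization perspectives. arXiv:2011.03607, 2020.
\bibitem{hazan} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 2007.
\bibitem{cpp} X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. \emph{FOCS}, 2022.
\bibitem{xu} P. Xu. Information required to preserve past learning. arXiv:2612.50215.
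\bibitem{hmt} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 2011.
\end{thebibliography}

\appendix

\section{Proof of Gaussian GRCL}\label{app:main}

\subsection{Preliminaries}

\paragraph{Computing one step.}
Consider one task, with error $e$ before it and $e_+$ after it. Assume for now that $H$ and $\Sigma$ are both positive definite. Multiply parameter vectors by $H^{1/2}$ and pass to an eigenbasis of $H^{-1/2}\Sigma H^{-1/2}$. The design becomes a standard Gaussian matrix $Z$ with columns $z_j\in\mathbb R^n$, and $n\Sigma$ becomes $D=\diag(D_j)$ with $D_j>0$. Put
\[
m=n/\kappa,\qquad q_j=(m+D_j)^{-1},\qquad a_j=mq_j .
\]
In these coordinates $H=I$, $S=\diag(a_j)$ and $V=S^2$, and
\begin{equation}\label{eq:fp}
n=m+\sum_ja_j,\qquad\nu=m+\sum_ja_j(1-a_j).
\end{equation}
Define $R=(D+Z^\top Z)^{-1}$ and $B=(I+ZD^{-1}Z^\top)^{-1}=I-ZRZ^\top$. Then $e_+=RDe+RZ^\top\varepsilon$.

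Let $f_j=Bz_j/D_j$ be the $j$-th column of $ZR$. Write $s_l=\tr B^l$, $\xi=s_1$ and $\chi=\xi/m$. We have $\|B\|\le\min\{1,\xi\}$ and
\begin{equation}\label{eq:id}
\sum_jD_jf_jf_j^\top=B-B^2,\qquad z_j\cdot f_k=\delta_{jk}-D_jR_{jk},\qquad\sum_j(1-D_jR_{jj})=n-\xi .
\end{equation}
Let $B_J$ denote $B$ with the columns in $J$ deleted. The Schur complement and Sherman--Morrison formulas give
\begin{equation}\label{eq:schur}
R_{JJ}=(D_J+Z_J^\top B_JZ_J)^{-1},\qquad f_j=R_{jj}B_{\{j\}}z_j .
\end{equation}

\paragraph{Moment notation.}
We write $Y=O_*(x)$ if, for each $p$, there is a constant $C_p$ such that $\|Y\|_{L^p}\le C_px$ whenever $\nu\ge C_p$, uniformly in $n,d,D$ and all indices. By H\"older's inequality such bounds can be multiplied. Only finitely many $p$ are used in the end, so the final constants are absolute.

We use the standard moment bounds for Gaussian quadratic forms. If $z,z'$ are independent standard Gaussian vectors and $F$ is a fixed PSD matrix, then $z^\top Fz-\tr F$ and $z^\top Fz'$ have $L^p$ norm at most $C_p\|F\|_F\le C_p\tr F$.

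\paragraph{Integration by parts.}
Moving $z_j$ in the direction $v$ gives the derivatives
\begin{gather*}
\dot B=-Bvf_j^\top-f_jv^\top B,\qquad \dot f_k=R_{jk}Bv-(f_k\cdot v)f_j,\\
\dot R_{il}=-(R_{ji}f_l+R_{jl}f_i)\cdot v .
\end{gather*}
In particular $\nabla_js_l=-2lB^lf_j$, where $\nabla_j$ is the gradient in $z_j$. Apply the identity $\E[\varphi\,z_j\cdot F]=\E[\varphi\operatorname{div}_jF+F\cdot\nabla_j\varphi]$ to the fields $F=f_k$, $Bf_k$ and $B^2f_j$. Using \eqref{eq:id} and $Bz_j=D_jf_j$, we get
\begin{align}
\E\big[\varphi\,((D_j+\xi)R_{jk}-\delta_{jk})\big]&=\E\big[\varphi\,f_j\cdot f_k-f_k\cdot\nabla_j\varphi\big],\label{eq:S1}\\
\E[\varphi\,s_2R_{jk}]&=\E\big[\varphi\big((D_j+\xi)f_j\cdot f_k+2f_j^\top Bf_k\big)-f_k^\top B\nabla_j\varphi\big],\label{eq:S2}\\
\E[\varphi\,s_3R_{jj}]&=\E\big[\varphi\big((D_j+\xi)f_j^\top Bf_j+s_2\|f_j\|^2+3f_j^\top B^2f_j\big)\notag\\
&\qquad\ -f_j^\top B^2\nabla_j\varphi\big].\label{eq:S3}
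\end{align}
Every test function $\varphi$ below is smooth, and it grows at most polynomially along with its gradient, because $1/\xi\le1+\|ZD^{-1}Z^\top\|$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the traces $s_l$, then the entries of $R$, and then compute their first two moments.

\begin{lemma}[Traces]\label{lem:tr}
We have
\[
\chi^{\pm1}=O_*(1),\qquad s_2=O_*(m^2/\nu),\qquad s_3=O_*(m^3/\nu^2),\qquad\chi-1=O_*(1/\nu).
\]
These bounds persist, with the same $m$ and $\nu$, if at most $\ell$ columns are deleted or appended with arbitrary positive penalties. The constants then depend on $\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: a scalar identity.} Let $h(x)=x+\sum_jx/(x+D_j)$, so that $h(m)=n$. For $x>0$,
\begin{equation}\label{eq:h}
h(mx)-n=(x-1)\Big(m+\sum_j\frac{a_j(1-a_j)}{1+a_j(x-1)}\Big)=:\nu(x-1)\omega(x).
\end{equation}
By \eqref{eq:fp}, $\omega(x)$ lies between $1$ and $1/x$. In \eqref{eq:S1} take $k=j$ and $\varphi=\psi(\chi)D_j/(D_j+\xi)$, and sum over $j$. By \eqref{eq:id} the left side is $\E[(h(\xi)-n)\psi(\chi)]$. Hence
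\begin{equation}\label{eq:scalar}
\nu\,\E[(\chi-1)\omega(\chi)\psi(\chi)]=\E[(\alpha_1-2\alpha_3)\psi(\chi)+2\alpha_2\chi\psi'(\chi)],
\end{equation}
where
\[
\alpha_1=\sum_j\frac{D_j\|f_j\|^2}{D_j+\xi},\qquad
\alpha_2=\sum_j\frac{D_jf_j^\top Bf_j}{\xi(D_j+\xi)},\qquad
\alpha_3=\sum_j\frac{D_jf_j^\top Bf_j}{(D_j+\xi)^2}.
\]
The first identity in \eqref{eq:id} gives $0\le\alpha_1\le1$ and $0\le\alpha_2,\alpha_3\le s_2/\xi^2\le1$.

For $p\ge1$ take $\psi(x)=x^p$ or $\psi(x)=-x^{-p}$. In both cases $(x-1)\omega\psi\ge-1$ everywhere, and $(x-1)\omega\psi\ge|\psi|/2$ wherever $|\psi|\ge2^p$. So $(x-1)\omega\psi\ge|\psi|/2-2^p$, and \eqref{eq:scalar} gives $(\nu/2-2-2p)\,\E\chi^{\pm p}\le2^p\nu$. This proves $\chi^{\pm1}=O_*(1)$.

\emph{Step 2: changing columns.} Deleting or appending $\ell$ columns changes $h$ by at most $\ell$ pointwise. By \eqref{eq:h}, the new root is $m'=m(1+O(\ell/\nu))$ when $\nu\ge2\ell$. Each retained term of the formula \eqref{eq:fp} for $\nu$ changes by a factor between $m'/m$ and $m/m'$, so $\nu'=\nu+O(\ell)$. Each bound in the lemma therefore transfers to the modified system as soon as it is proved.

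\emph{Step 3: $s_2$ and $s_3$.} By \eqref{eq:schur} and Steps 1 and 2,
\[
q_j/R_{jj}\le1+z_j^\top B_{\{j\}}z_j/m=O_*(1).
\]
Let $\Lambda=1+\sum_jD_jq_jR_{jj}$. Since $1+\sum_jD_jq_j^2=\nu/m$, the variable $m\Lambda/\nu$ is a convex combination of $1$ and the ratios $R_{jj}/q_j$, with deterministic weights. Jensen's inequality gives $1/\Lambda=O_*(m/\nu)$.

Use \eqref{eq:S2} with $k=j$ and $\varphi=s_2^{p-1}$, and \eqref{eq:S3} with $\varphi=s_3^{p-1}$. The gradient terms are controlled by $B^3\preceq s_2\xi I$ and $B^5\preceq s_3\xi B$. We obtain
\begin{align*}
\E[s_2^pR_{jj}]&\le C_p\,\E\big[s_2^{p-1}(D_j+\xi)\|f_j\|^2\big],\\
\E[s_3^pR_{jj}]&\le C_p\,\E\big[s_3^{p-1}\big((D_j+\xi)f_j^\top Bf_j+s_2\|f_j\|^2\big)\big].
\end{align*}
Multiply by $D_jq_j$ and sum over $j$. Using $q_j(D_j+\xi)\le1+\chi$, $q_j\le1/m$, \eqref{eq:id} and $s_l\le s_{l-1}$, we find
\[
\E[\Lambda s_l^p]\le C_p\,\E[(1+\chi)s_{l-1}s_l^{p-1}],\qquad l=2,3 .
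\]
H\"older's inequality with weight $\Lambda$ now gives $\E[\Lambda s_l^p]\le C_p\E[\Lambda^{1-p}(1+\chi)^ps_{l-1}^p]$. Also $(\E s_l^{p/2})^2\le\E[\Lambda^{-1}]\,\E[\Lambda s_l^p]$. So $s_{l-1}=O_*(x)$ implies $s_l=O_*(xm/\nu)$. Starting from $s_1=O_*(m)$, we get both claims.

\emph{Step 4: concentration.} Take $\psi(x)=(x-1)^{2p-1}$ in \eqref{eq:scalar}, for an integer $p\ge1$. With $Y=\nu|\chi-1|$,
\[
\E[\omega Y^{2p}]\le2\,\E Y^{2p-1}+C_p\,\E\big[(\nu\chi s_2/\xi^2)\,Y^{2p-2}\big].
\]
Both $1/\omega(\chi)$ and $\nu\chi s_2/\xi^2$ are $O_*(1)$. By Young's inequality the right side is at most $\frac12\E[\omega Y^{2p}]+C_p$. Hence $(\E Y^p)^2\le\E[\omega^{-1}]\,\E[\omega Y^{2p}]\le C_p$.
\end{proof}

We now normalize the fluctuations by
\[
U_{jk}=\frac{R_{jk}-q_j\delta_{jk}}{mq_jq_k},\qquad g_j=\frac{f_j}{a_j},\qquad\eta=\frac{s_2}{m^2}.
\]

\begin{lemma}[Entries]\label{lem:en}
We have $U_{jk}=O_*(\nu^{-1/2})$, $\|g_j\|^2=O_*(1/\nu)$ and $g_j^\top Bg_j=O_*(m/\nu^2)$.
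\end{lemma}

\begin{proof}
Let $J=\{j,k\}$, possibly a singleton, and let $Y=Z_J^\top B_JZ_J$. We first show that $\|Y^{-1}\|=O_*(1/m)$. Fix an integer $p\ge1$ and put $r=2p+2$. Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B_J$, and let $\tau=\sum_{i>r}\beta_i$.

We use the following case of \cite[Theorem 10.5]{hmt}. Let $F$ be a fixed $n\times n$ matrix, let $r\ge2$ and $2r+1\le n$, and let $\Omega$ be an $n\times(2r+1)$ standard Gaussian matrix. If $P$ is the orthogonal projection onto the range of $F\Omega$, then
\[
\E\|(I-P)F\|_F\le\Big(2\sum_{i>r}\sigma_i(F)^2\Big)^{1/2},
\]
where $\sigma_i(F)$ are the singular values in decreasing order.

Take $F=B_J^{1/2}$ and put $\xi^\circ=\|(I-P)F\|_F^2$. Appending the columns of $\Omega$ with penalty $\delta$ turns $B_J$ into $(B_J^{-1}+\Omega\Omega^\top/\delta)^{-1}$, whose trace decreases to $\xi^\circ$ as $\delta\downarrow0$. Lemma~\ref{lem:tr} and monotone convergence give $\E(\xi^\circ)^{-p}\le C_pm^{-p}$. By the cited bound and Jensen's inequality, $(2\tau)^{-p}\le\E[(\xi^\circ)^{-p}\mid B_J]$. Hence $\E\tau^{-p}\le C_pm^{-p}$.

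The numbers $\min\{\beta_i,\beta_r\}$ have sum at least $\max\{\tau,r\beta_r\}$. After normalization they form a probability vector with entries at most $1/r$. Such a vector is a mixture of uniform distributions on sets of size $r$. Work in an eigenbasis of $B_J$, conditionally on $B_J$. Then $Y/\tau$ dominates a convex combination of matrices, each distributed as $W_r/r$, where $W_r$ is a Wishart matrix of size $|J|\le2$ with $r$ degrees of freedom. The function $\lambda_{\min}^{-p}$ is convex on positive definite matrices, and $\E\lambda_{\min}(W_r)^{-p}$ is finite because $p<(r-1)/2$. So $\E\|Y^{-1}\|^p\le C_p\E\tau^{-p}\le C_pm^{-p}$, as claimed.

Let $W=Y-mI$. Lemma~\ref{lem:tr} for $B_J$ and the quadratic form bounds give $\|W\|=O_*(m/\sqrt\nu)$. Applying the resolvent identity twice in \eqref{eq:schur} gives
\[
mU_{JJ}=-W+WR_{JJ}W .
\]
Since $\|R_{JJ}\|\le\|Y^{-1}\|$, the bound on $U_{jk}$ follows.

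In particular $R_{jj}/q_j=1+a_jU_{jj}=O_*(1)$. The other two bounds follow from $g_j=(R_{jj}/q_j)B_{\{j\}}z_j/m$, the inequality $B\preceq B_{\{j\}}$, and Lemma~\ref{lem:tr} for $B_{\{j\}}$.
\end{proof}

\begin{lemma}[Expectations]\label{lem:ex}
If $\nu$ exceeds an absolute constant, then up to errors $O(\nu^{-2})$,
\[
\E\,g_j\cdot g_k\approx\frac{\delta_{jk}}\nu,\qquad
\E U_{jk}\approx\delta_{jk}\frac{a_j-\theta}\nu,\qquad
\E U_{il}U_{jk}\approx\frac{\delta_{ij}\delta_{lk}+\delta_{ik}\delta_{lj}}\nu .
\]
Each expectation is exactly zero if some index value occurs in it an odd number of times.
\end{lemma}

\begin{proof}
Replacing $z_j$ by $-z_j$ preserves the law of $Z$. It changes the signs of $g_j$ and of the entries of $U$ with exactly one index equal to $j$, and it fixes the others. This proves the last statement.

Write $\approx$ for equality up to $O(\nu^{-2})$. We have $R_{jk}=q_k(\delta_{jk}+a_jU_{jk})$ and $(D_j+\xi)q_j=1+a_j(\chi-1)$. Dividing \eqref{eq:S1} by $a_k$ and \eqref{eq:S2} by $ma_k$ gives
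\begin{align}
\E[\varphi U_{jk}]&=\E\big[-\varphi(\chi-1)(\delta_{jk}+a_jU_{jk})+a_j\varphi\,g_j\cdot g_k-g_k\cdot\nabla_j\varphi\big],\label{eq:N1}\\
\E[\varphi\eta(\delta_{jk}+a_jU_{jk})]&=\E\Big[\varphi(1+a_j(\chi-1))\,g_j\cdot g_k+\frac{2a_j\varphi\,g_j^\top Bg_k-g_k^\top B\nabla_j\varphi}m\Big].\label{eq:N2}
\end{align}
The gradients we need are
\begin{gather*}
\nabla_j\chi=-2a_jBg_j/m,\qquad\nabla_j\eta=-4a_jB^2g_j/m^2,\\
\nabla_jU_{il}=-(\delta_{ji}+a_jU_{ji})g_l-(\delta_{jl}+a_jU_{jl})g_i .
\end{gather*}
By the previous lemmas, $\chi-1$, $\eta$ and $g_j\cdot g_k$ are $O_*(1/\nu)$. By Cauchy--Schwarz and $B^2\preceq\xi B$, both $g_j^\top Bg_k/m$ and $g_j^\top B^2g_k/m^2$ are $O_*(\nu^{-2})$.

\emph{Mixed terms.} Taking $\varphi=\chi-1$ and then $\varphi=\eta$ in \eqref{eq:N1} gives, for all indices,
\[
\E[(\chi-1)U_{jk}]\approx0,\qquad\E[\eta U_{jk}]\approx0 .
\]
Taking $\varphi=U_{il}$ in \eqref{eq:N2} then gives $\E[U_{il}\,g_j\cdot g_k]\approx\delta_{jk}\E[\eta U_{il}]\approx0$.

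\emph{The first formula.} Taking $\varphi=1$ in \eqref{eq:N2} gives $\E\|g_j\|^2\approx\E\eta$. The trace of the first identity in \eqref{eq:id} reads
\[
m\eta+\sum_ja_j(1-a_j)\|g_j\|^2=\chi .
\]
Taking expectations and using \eqref{eq:fp}, we get $\nu\E\eta=1+O(1/\nu)$. So $\E\|g_j\|^2\approx1/\nu$.

\emph{The second formula.} Taking $\varphi=1$ in \eqref{eq:N1} gives $\E U_{jj}\approx a_j/\nu-\E(\chi-1)$. The last identity in \eqref{eq:id} reads $m(\chi-1)=\sum_ja_j(1-a_j)U_{jj}$. Taking expectations gives $\nu\E(\chi-1)=\theta+O(1/\nu)$, as required.

\emph{The third formula.} Take $\varphi=U_{il}$ in \eqref{eq:N1}. The mixed terms are negligible, and so is $(\chi-1)U_{il}U_{jk}$. What remains is $\delta_{ji}\E\,g_k\cdot g_l+\delta_{jl}\E\,g_k\cdot g_i$, and the first formula applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One step.} Fix $e$ and a test vector $u$, and put $b=Ae$ and $x=Su$. Since $RD=A+SUA$,
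\begin{equation}\label{eq:dec}
u\cdot e_+=u\cdot b+x^\top Ub+\sum_jx_j\,g_j\cdot\varepsilon .
\end{equation}
The last term has mean zero given $Z$. By Lemma~\ref{lem:ex}, its second moment is $\sigma^2\|x\|^2(\nu^{-1}+O(\nu^{-2}))$. The same lemma gives
\begin{align*}
u\cdot b+\E\,x^\top Ub&=u\cdot\widetilde Ae+O(\nu^{-2})\|x\|\|b\|,\\
\operatorname{Var}(x^\top Ub)&=\frac{\|x\|^2\|b\|^2+(x\cdot b)^2}\nu+O(\nu^{-2})\|x\|^2\|b\|^2 .
\end{align*}
No factor of $d$ appears in the second line, because only quadruples of indices that are equal in pairs contribute. The sum of $|x_ib_lx_jb_k|$ over these is at most $3\|x\|^2\|b\|^2$.

On the other hand,
\begin{equation}\label{eq:quad}
u^\top\Phi(ee^\top)u=(u\cdot\widetilde Ae)^2+\frac{(x\cdot b)^2+(\sigma^2+\|b\|^2)\|x\|^2}\nu .
\end{equation}
Squaring the mean produces a cross term of order
\[
\nu^{-2}|u\cdot\widetilde Ae|\,\|x\|\|b\|\le\nu^{-1}(u\cdot\widetilde Ae)^2+\nu^{-3}\|x\|^2\|b\|^2 .
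\]
So every error is at most $O(1/\nu)$ times \eqref{eq:quad}. Since $u$ is arbitrary, \eqref{eq:onestep} holds when $H$ and $\Sigma$ are positive definite.

\emph{Singular $\Sigma$.} Replace $\Sigma$ by $\Sigma+\tau I$ and let $\tau\downarrow0$. The update converges to the minimizer nearest to the previous model. If $d_0<n$, the equation for $\kappa$ converges locally uniformly to its strictly monotone limit, so $\kappa$ and $Q$ converge. If $d_0>n$, substitute $\kappa=\rho/\tau$. Then $n/\kappa\to0$ and
\[
(H+\rho\Sigma/\tau+\rho I)^{-1}\to(\Pi H\Pi+\rho\Pi)^+
\]
locally uniformly in $\rho>0$, so again $Q$ converges to the matrix of Definition~\ref{def:eff}. The case $d_0=n$ has $\nu=0$ and is excluded. Thus $\nu$ and $\Phi$ converge. By \eqref{eq:dec} and Lemma~\ref{lem:en}, $\E\|e_+\|_H^4$ stays bounded as $\tau\downarrow0$, so the second moments converge too.

\emph{Singular $H$.} Now $\Sigma$ is positive definite. Replace $H$ by $H+\tau I$. The map $\Phi$ is continuous in $\tau$. Also $\|e_+\|$ is at most a multiple of $\|e\|+\|\varepsilon\|$ that does not depend on the design, so dominated convergence applies.

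\emph{Many steps.} The map $\Phi_t$ is affine and preserves the PSD order. For PSD $M$ it satisfies $\Phi_t(cM)\preceq c\Phi_t(M)$ when $c\ge1$, and the reverse when $0\le c\le1$. Take expectations in \eqref{eq:onestep} and use induction on $t$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:two} and~\ref{cor:diag}}

\begin{proof}
Let $\Phi^\circ(M)=AMA^\top+(\sigma^2+\la H,AMA^\top\ra)V/\nu$. In \eqref{eq:quad} we have $|x\cdot b|\le\|x\|\|b\|$ and $|u\cdot\widetilde Ae-u\cdot b|\le\|x\|\|b\|/\nu$. Hence $\Phi(M)\eqsim\Phi^\circ(M)$ for $M$ of rank one. By linearity in $(M,\sigma^2)$ this holds for all PSD $M$, and the limits above extend it to singular pairs. Corollary~\ref{cor:two} is the expansion of $\la G,\Phi_2^\circ(\Phi_1^\circ(M_0))\ra$.

In the diagonal case, $\widetilde A_{ii}=(1+O(1/\nu))A_{ii}$. The $i$-th diagonal entry of the middle term of \eqref{eq:phi} is at most $A_{ii}^2M_{ii}/\nu$. So $\Phi(M)_{ii}=(1+O(1/\nu))\Phi^\circ(M)_{ii}$, and Corollary~\ref{cor:diag} follows by induction.
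\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
In both parts, $\sigma=0$, $\|w^*\|=1$ and every $H_t$ is the identity.

(1) Take $d=2n$ and $\Sigma_t=0$. Each step projects the error onto a uniformly random subspace of dimension $n$, so $\E\|e_T\|^2=2^{-T}$. Here $S=A=\widetilde A=I/2$, $V=I/4$ and $\nu=n/2$. Therefore
\[
\tr\Phi(M)=\Big(\frac14+\frac{1+d}{16\nu}\Big)\tr M=\frac12\Big(1+\frac1{4n}\Big)\tr M .
\]

(2) Take $d=2$. Any symmetric $S$ with eigenvalues in $(0,1]$ arises from $\Sigma=(1-\tr S/n)(S^{-1}-I)$. Then $V=S^2$, $n-2\le\nu\le n$ and $\theta=O(1/n)$.

We maintain a unit vector $u$, initially $w^*$, and let $u_\perp$ be a unit normal to it. At an odd step use $S=I-uu^\top/2$. The map $\Phi$, with or without the stated changes, sends $M$ to
\[
\frac{u^\top Mu}4\Big((1+O(1/n))\,uu^\top+\frac{u_\perp u_\perp^\top}\nu\Big).
\]
At the next step, choose an orthonormal basis in which $u=(1,1)/\sqrt2$, and use $S=\diag(1/3,2/3)$. Let $b=Au=(2,1)/(3\sqrt2)$. The next value of $u$ is the unit vector $u'$ near $(1,-2)/\sqrt5$ that satisfies $u'\cdot b=n^{-1/2}$.

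By \eqref{eq:phi}, the two steps produce a matrix $M'$ with
\[
\frac{u'^\top M'u'}{u^\top Mu}=\frac1{4n}\Big(c_n+(u'\cdot Sb)^2+\frac{2\,u'\cdot S^2b}{\sqrt n}+O(1/n)\Big),
\]
where $c_n=1+(u'\cdot Au_\perp)^2+\|b\|^2\|Su'\|^2\in[1,3]$. Deleting the middle term of \eqref{eq:phi} removes $(u'\cdot Sb)^2$. Replacing $\widetilde A$ by $A$ removes the term with $u'\cdot S^2b$. Both inner products tend to $-2/(9\sqrt{10})$.

So in each of the $(T-1)/2$ periods, the logarithm of the prediction is shifted in a fixed direction. The shift is $\Theta(1)$ if the middle term is deleted, and $\Theta(n^{-1/2})$ if only $\widetilde A$ is changed. The last step gives the trace $(1+O(1/n))\,u^\top Mu/4$ in every case. By Theorem~\ref{thm:main}, the unchanged prediction is within $\exp(O(T/n))$ of the true risk. The claims follow.
\end{proof}

\section{Proof of the Memory-Statistics Trade-off}\label{app:tradeoff}

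Throughout, $K=k+1$ and $K_*=N^{1/(\alpha+1)}$. Since $T\le n$, we have $K_*\le n^{2/(\alpha+1)}=o(n)$. Note also that $K_*/n=TK_*^{-\alpha}$.

\subsection{Upper Bounds}

\paragraph{The rule.}
Let $\Sigma_t=\gamma I+L_t$ with $\gamma>0$ and $L_1=0$. Let $L_{t+1}=(L_t+H_t-\delta_tI)_+$, where $\delta_t$ is the $K$-th largest eigenvalue of $L_t+H_t$, or zero if $d<K$. This is Frequent Directions, and $L_t$ has rank at most $k$.

We recall its guarantee \cite{glpw}. The discarded matrix $E_t=L_t+H_t-L_{t+1}$ satisfies $0\preceq E_t\preceq\delta_tI$. If $\delta_t>0$, it has at least $K$ eigenvalues equal to $\delta_t$. Moreover $\sum_tE_t\preceq H_{\le T}$. Take traces on the orthogonal complement of the top $j=\lfloor K/2\rfloor$ eigenvectors of $H_{\le T}$. This gives $(K-j)\sum_t\delta_t\le T\sum_{i>j}i^{-\alpha}$. Hence $\sum_t\delta_t\le\delta:=C_\alpha TK^{-\alpha}$ for some $C_\alpha\ge1$, and
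\begin{equation}\label{eq:fd}
H_{\le t}+(\gamma-\delta)I\preceq\Sigma_{t+1}\preceq\Sigma_t+H_t .
\end{equation}
Put $d_t=\tr(H_t(H_t+\Sigma_t)^{-1})$ and $\mathcal D=\sum_td_t$.

\begin{lemma}\label{lem:pot}
If $\mathcal D\le n/2$, then $\nu_t\ge n/2$ for all $t$, $\prod_t\kappa_t\le3$, and $\E\Delta(w^{(T)})\eqsim\la H_{\le T},M_T\ra$. Moreover, for every $t\le T$,
\[
\la\Sigma_{t+1},M_t\ra+\la H_t,A_tM_{t-1}A_t^\top\ra\lesssim\gamma+\mathcal D/n .
\]
\end{lemma}

\begin{proof}
Since $\kappa_t\ge1$, we have $\tr S_t\le d_t$. So $\nu_t\ge n/2$ and $\kappa_t\le(1-d_t/n)^{-1}\le\exp(2d_t/n)$. Theorem~\ref{thm:main} applies with $\zeta=O(T/n)=O(1)$.

Fix $t$, drop the subscript, and let $J=H+\kappa\Sigma$. Then $A^\top JA=\kappa\Sigma J^{-1}\kappa\Sigma\preceq\kappa\Sigma$, so
\[
\la H,AMA^\top\ra\le\la J,AMA^\top\ra\le\kappa\la\Sigma,M\ra .
\]
The matrix $S$ is self-adjoint for the inner product defined by $J$, with spectrum in $[0,1]$. Also $\la J,V\ra=\tr S$. Using \eqref{eq:phi} and $\Sigma_{t+1}\preceq J$, we get
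\[
\la\Sigma_{t+1},M_t\ra\le\kappa_t\Big(1+\frac{4+d_t}{\nu_t}\Big)\la\Sigma_t,M_{t-1}\ra+\frac{d_t}{\nu_t}.
\]
The product of the leading factors is $\exp(O((T+\mathcal D)/n))=O(1)$, and $\la\Sigma_1,M_0\ra\le\gamma$.
\end{proof}

We also use $\sum_i\log(1+xi^{-\alpha})\le\int_0^\infty\log(1+xs^{-\alpha})\,ds\lesssim x^{1/\alpha}$.

\paragraph{General tasks.}
Take $\gamma=2\delta+TK_*^{-\alpha}$. By \eqref{eq:fd},
\[
H_t+\Sigma_t\succeq\Sigma_{t+1}\succeq G_t:=H_{\le t}+\tfrac\gamma2I .
\]
Hence $d_t\le\tr(H_tG_t^{-1})\le\log\det G_t-\log\det G_{t-1}$. Summing gives
\[
\mathcal D\le\log\det(I+2H_{\le T}/\gamma)\lesssim(T/\gamma)^{1/\alpha}\le K_* .
\]
So $\mathcal D\le n/2$ for large $n$. By Lemma~\ref{lem:pot},
\[
\E\Delta(w^{(T)})\lesssim\la\Sigma_{T+1},M_T\ra\lesssim\gamma+K_*/n\lesssim T(K^{-\alpha}+K_*^{-\alpha}).
\]

\paragraph{Commuting tasks.}
If $K>K_*$, the bound just proved suffices. Otherwise take $\gamma=C'T\sqrt{K^{1-\alpha}/N}$, with $C'\ge1$ a large constant depending on $\alpha$. Then $TK_*^{-\alpha}\le\gamma\le C'$.

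All the matrices are diagonal in a common basis. Fix a coordinate, let $h_t$ and $r_t$ be the entries of $H_t$ and $\Sigma_t$ there, and let $h=\sum_th_t$. By \eqref{eq:fd},
\begin{equation}\label{eq:r}
\gamma+(h_{\le t}-\delta)_+\le r_{t+1}\le r_t+h_t\le\gamma+h_{\le t}.
\end{equation}
This coordinate contributes to $\mathcal D$ at most
\[
\int_0^h\frac{ds}{\gamma+(s-\delta)_+}\le\frac{\min\{h,\delta\}}\gamma+\log\Big(1+\frac h\gamma\Big).
\]
The spectral condition implies that $\min\{h,2\delta\}$ sums to $O(TK^{1-\alpha})$ over the coordinates. Thus $\mathcal D\lesssim\sqrt N/C'+K_*$, with a constant independent of $C'$. Since $\sqrt N\le n$, we have $\mathcal D\le n/2$ for large $C'$ and $n$.

By Lemma~\ref{lem:pot}, the bracket in Corollary~\ref{cor:diag} is $O(1)$. In our coordinate, the entry of $A_t$ is at most $\kappa_tr_t/(r_t+h_t)$, and that of $V_t$ is at most $h_t/(r_t+h_t)^2$. The mean squared error of the coordinate is therefore at most a constant times
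\[
(w_i^*)^2\prod_t\Big(\frac{r_t}{r_t+h_t}\Big)^2+\frac{p_T}n,
\qquad\text{where}\quad p_0=0,\quad p_t=\frac{r_t^2p_{t-1}+h_t}{(r_t+h_t)^2}.
\]
By \eqref{eq:r}, $r_t/(r_t+h_t)\le(\gamma+h_{\le t-1})/(\gamma+h_{\le t})$. So the product is at most $\gamma^2/(\gamma+h)^2$. After weighting by $h$ and summing over coordinates, the first term contributes at most $\gamma$.

For the second term, induction with \eqref{eq:r} gives both $p_t\le1/\gamma$ and $r_{t+1}^2p_t\le h_{\le t}$. Hence $hp_T\le h/\gamma$ always, and $hp_T\le4$ if $h\ge2\delta$. At most $K$ coordinates have $h\ge2\delta$. In total,
\[
\E\Delta(w^{(T)})\lesssim\gamma+\frac Kn+\frac{TK^{1-\alpha}}{n\gamma}\lesssim\gamma .
\]

\subsection{Lower Bounds}

\paragraph{The joint learning rate.}
This is the standard hypercube argument. Let $d=\lceil K_*\rceil$, $H_t=d^{-\alpha}I$ and $w^*\in\{\pm1/(2\sqrt d)\}^d$. These instances lie in $\mathcal P_{\rm com}$. For neighboring vertices, the laws of the full data have Kullback--Leibler divergence $Nd^{-\alpha-1}/2\le1/2$. By Assouad's lemma, every estimator has $\E\|\widehat w-w^*\|^2\gtrsim1$ at some vertex. So $\E\Delta(\widehat w)/T\gtrsim K_*^{-\alpha}$.

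\paragraph{A common construction.}
For the other two bounds let $d=2K+1$ and $\mu=d^{-\alpha}/2$. Fix a unit vector $v$, and let $P$ be the projection onto $v^\perp$. Take $H_t=\mu P$ for $t<T$, and take $w^*=sv$ with a uniform random sign $s$. The labels of these tasks are pure noise. So $w^{(T-1)}$ and $\Sigma_T=\gamma_TI+L_T$ are independent of $s$, and we condition on them.

\paragraph{General tasks.}
Draw $u$ uniformly from the unit sphere of $v^\perp$, independently of everything else. Put $h=u+v$ and $H_T=Thh^\top/4$. Then $H_{\le T}/T\preceq\mu I+hh^\top/4$, so the instance lies in $\mathcal P$.

Let $F=L_T(\gamma_TI+L_T)^+$, which satisfies $0\preceq F\preceq I$ and $\tr F\le k$. Let $g=(I-F)h$. Whenever $g\ne0$, the last update is a multiple of $g$. For $\gamma_T>0$ this is the first-order condition, since $g=\gamma_T\Sigma_T^{-1}h$. For $\gamma_T=0$, the vector $g$ is the projection of $h$ onto $\ker\Sigma_T$, and the nearest minimizer lies in that direction.

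The vector $q=(u\cdot g)v-(v\cdot g)u$ is orthogonal to $g$, vanishes if $g=0$, and has $\|q\|^2\le2$. Therefore
\[
q\cdot e_T=q\cdot w^{(T-1)}-s\,(u\cdot g).
\]
Averaging over $s$ and then over $u$,
\[
\E(q\cdot e_T)^2\ge(\E\,u\cdot g)^2=\Big(1-\frac{\tr(PF)}{2K}\Big)^2\ge\frac14 .
\]
Finally, since $q$ lies in the plane spanned by $u$ and $v$,
\[
\Delta(w^{(T)})\ge(T-1)\mu(u\cdot e_T)^2+\frac T4(h\cdot e_T)^2\gtrsim T\mu\,(q\cdot e_T)^2 .
\]
Hence $\mathcal R_k(\mathcal P)\gtrsim K^{-\alpha}$.

\paragraph{Commuting tasks.}
We may assume $K\le K_*$, since otherwise the joint learning rate dominates. Take $H_T=\lambda I$ with
\[
\lambda=\tfrac12\,3^{-\alpha}\,T\sqrt{K^{1-\alpha}/N}\le Td^{-\alpha}/2 .
\]
The instance lies in $\mathcal P_{\rm com}$. For large $n$ we have $\nu_T\ge n-d\ge n/2$ whatever $\Sigma_T$ is, so \eqref{eq:onestep} applies.

The matrix $S_T$ is symmetric. Its largest eigenvalue is $a=\lambda/(\lambda+\kappa_T\gamma_T)$, attained on $\ker L_T$, and this kernel meets $v^\perp$ in dimension at least $K$. Since $V_T=S_T^2/\lambda$, we get $\la P,V_T\ra\ge Ka^2/\lambda$. Also $\|\widetilde A_Te\|\ge(1-a)\|e\|/2$ for every $e$, and the average of $\|e_{T-1}\|^2$ over $s$ is at least $1$. By \eqref{eq:onestep},
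\[
\E\Delta(w^{(T)})\gtrsim\frac{T\mu K}{n\lambda}\,a^2+\lambda(1-a)^2\gtrsim\lambda,
\]
because $T\mu K/n\eqsim\lambda^2$. Hence $\mathcal R_k(\mathcal P_{\rm com})\gtrsim\sqrt{K^{1-\alpha}/N}$. Together with the bounds above, this proves Theorem~\ref{thm:tradeoff}. \qed

\end{document}
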